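# Dimension-free lower bounds on bounded level sets for nonconvex optimization with Hölder continuous Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the dimension-free query complexity of finding an $\epsilon$-stationary point when the initial level set lies in a ball of prescribed radius $D$. Suppose that the Hessian is bounded by $L$ and is $(H,\nu)$-Hölder continuous, and that the initial gap is at most $\Delta$. Put $\bar\Delta=\min\{\Delta,HD^{2+\nu},LD^2\}$. For sufficiently small $\epsilon$, every randomized algorithm needs $\Omega(\bar\Delta H^{1/(1+\nu)}\epsilon^{-(2+\nu)/(1+\nu)})$ queries, even with derivatives of all orders, in dimension $\mathcal O(\ln^2(1/\epsilon))$. With function values, gradients and Hessian-vector products, it needs $\Omega(\bar\Delta L^{1/2}H^{1/(2+2\nu)}\epsilon^{-(4+3\nu)/(2+2\nu)})$ queries in polynomial dimension. Both bounds are attained up to absolute constants. Each hard function has a single stationary point and is a strongly convex quadratic on a ball around it, with radius and modulus bounded below independently of $\epsilon$.

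## 1 Introduction

Our subject is the cost of computing a point with $\|\nabla f(x)\|\le\epsilon$ for the problem
$$\min_{x\in\mathbb R^n}f(x),$$
where $f$ may be nonconvex and $\nabla^2f$ is Hölder continuous with modulus $H$ and exponent $\nu\in(0,1]$.

Zeng, Zhang and He [1] study two adaptive Newton-CG methods for this problem, assuming that the initial level set is compact. They state an iteration bound $\mathcal O(\Delta H^{1/(1+\nu)}\epsilon^{-(2+\nu)/(1+\nu)})$ and superlinear convergence near nondegenerate minimizers. For optimality they refer to the lower bound of Cartis, Gould and Toint [2].

However, the examples in [2] do not satisfy the compactness assumption uniformly in $\epsilon$. They force $T$ steps of length about $\sigma=(\epsilon/H)^{1/(1+\nu)}$ along a line. The chain of Carmon, Duchi, Hinder and Sidford [3] takes these steps in orthogonal directions, and still ends at distance about $\sigma\sqrt T$. A ball of radius $D$ accommodates only about $(D/\sigma)^2$ of its links. For $\nu=1$ this gives $\epsilon^{-1}$, against an upper bound of $\epsilon^{-3/2}$.

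One might therefore hope to improve the exponent in [1] by letting the constant depend on the radius of the level set, or on the size of the superlinear region. We show that, without a restriction on the dimension, no algorithm can do this.

**Contributions.** For sufficiently small $\epsilon$, we prove the following.

- With derivatives of any order, the dimension-free complexity is $\Theta(\bar\Delta H^{1/(1+\nu)}\epsilon^{-(2+\nu)/(1+\nu)})$ (Theorems 1 and 3). Thus a bounded level set helps only by capping the gap. The lower bound holds in dimension $\mathcal O(\ln^2(1/\epsilon))$ and fails in dimension $o(\ln(1/\epsilon))$.
- With the oracle that Newton-CG uses, the dimension-free complexity is $\Theta(\bar\Delta L^{1/2}H^{1/(2+2\nu)}\epsilon^{-(4+3\nu)/(2+2\nu)})$ (Theorems 2 and 3). Randomization and arbitrarily distant queries are allowed.
- Both lower bounds already apply to entering a strongly convex neighborhood of the unique stationary point, although the size of this neighborhood does not shrink with $\epsilon$.

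**Related literature.** Earlier work falls into two groups, according to the role of the dimension.

*The dimension-free regime.* We use the zero-chains and random hidden directions of [3]. For $\nu=1$, that paper also obtains the order $D^3H^{3/2}\epsilon^{-3/2}$ under the weaker promise that the global minimizers lie within distance $D$. It does so by adding a hidden well, which leaves the long chain inside the level set. Carmon et al. [4] delay first-order methods by inserting stiff quadratics between links. The sharp first-order exponent $7/4$ for $\nu=1$ is due to Zhou [5] for deterministic algorithms and to Zhang et al. [6] for randomized ones. These bounds do not prescribe the radius of the level set. Upper bounds with our two exponents, and with $\Delta$ in place of $\bar\Delta$, are known [7, 8].

*The fixed-dimensional regime.* On bounded domains of fixed dimension, grid search and trapping improve the exponent [9, 10]. Box-constrained problems with a second-order oracle are studied in [11, 12]. By Proposition 1, no example of fixed dimension can give Theorem 1.

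Our construction stores progress in checkpoints and erases the steps that led to them. This idea is borrowed from Bennett's reversible simulation of computations [13]. The relation between height and width across scales resembles Whitney's function that is nonconstant on a connected critical set [14].

**Organization.** Section 2 defines the function class and the oracles. Sections 3 and 4 give the two lower bounds, Section 5 gives the upper bounds, and Section 6 concludes. All proofs are in Appendix A.

**Notations.** Norms are Euclidean or spectral, $\mathbb B(x,r)$ is a closed ball, and $\Pi_X$ is the orthogonal projector onto $X$. The letters $c,C$ denote positive absolute constants, which may change between occurrences. In particular, they do not depend on $\nu$.

## 2 Preliminaries and basic assumptions

Fix $\Delta,D,L,H>0$ and $\nu\in(0,1]$, and take $x^0=0$. Let $\mathcal F_n$ be the set of $f\in C^2(\mathbb R^n)$ satisfying the following two assumptions.

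**Assumption 1.** $f(0)-\inf f\le\Delta$ and $\{x:f(x)\le f(0)\}\subseteq\mathbb B(0,D)$.

**Assumption 2.** $\|\nabla^2f(x)\|\le L$ and $\|\nabla^2f(x)-\nabla^2f(y)\|\le H\|x-y\|^\nu$ for all $x,y$.

These imply the assumptions of [1], with its gradient and Hessian bounds satisfying $U_g\le2LD$ and $U_H\le L$. Define
$$\bar\Delta=\min\{\Delta,HD^{2+\nu},LD^2\},\qquad \bar D=\max\{(\bar\Delta/H)^{\frac1{2+\nu}},(\bar\Delta/L)^{\frac12}\}\le D,$$
$$\sigma=(\epsilon/H)^{\frac1{1+\nu}},\qquad T=\frac{\bar\Delta}{\epsilon\sigma},\qquad \kappa=\frac{L\sigma}{\epsilon}.$$
The two rates in the abstract are $T$ and $T\sqrt\kappa$. Both $T$ and $\kappa$ tend to infinity as $\epsilon\to0$.

A *full query* at $x$ returns $f(x)$ and all derivatives of $f$ that exist at $x$. A *matrix-free query* at $(x,h)$ returns $f(x)$, $\nabla f(x)$ and $\nabla^2f(x)h$. An algorithm chooses each query measurably from the previous answers and a random seed. Its output counts as a query.

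We call $f\in\mathcal F_n$ *regular* if:

1. $f\in C^\infty$ and $f$ has exactly one stationary point $x^*$;
2. on a ball centered at $x^*$ of radius at least $c\bar D$, called the *core*, $f$ is a quadratic with $\nabla^2f\succeq c\bar\Delta\bar D^{-2}I$;
3. the core contains every $\epsilon$-stationary point.

## 3 A hard instance for derivatives of any order

We build a chain of about $2^J$ links and fit it into a ball of radius $\mathcal O(R_J)$, where
$$R_j=\max\{2^{j/(2+\nu)},(2^j/\kappa)^{1/2}\}.$$
Assume $\kappa\ge1$ and $J\ge1$, and write $R=R_J$. Then
$$R_0=1,\qquad 2^{1/3}\le R_{j+1}/R_j\le2^{1/2},\qquad 2^j\le\min\{R_j^{2+\nu},\kappa R_j^2\}.\tag{1}$$

### 3.1 Construction framework

Take a complete binary tree whose leaves have height $0$ and whose root $o$ has height $J$. Number its $K=2^{J+1}-1$ nodes in post-order: left subtree, right subtree, then the node itself.

The variable $x$ consists of $2J+1$ blocks $x_\beta\in\mathbb R^{n_0}$. The root has its own block. At each height below $J$, all left children share one block and all right children share another. For a block of height $j$, put $R_\beta=R_j$. For a node $v$ in block $\beta$, put $\xi_v=x_\beta/R_\beta$.

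Each block carries a symmetric matrix $M_\beta$, and each node carries vectors $a_v,b_v\in\mathbb R^{n_0}$. These data are *admissible* if, for every node $v$ and its block $\beta$,
$$I\preceq M_\beta\preceq324\kappa I,\qquad \|a_v\|,\|b_v\|\le6,\qquad y^{\rm T}M_\beta^{-1}z\in[1,2]\ \ \text{for } y,z\in\{a_v,b_v\},\tag{2}$$
and if the root has matrix $I$ and $a_o=b_o$ is a unit vector. In this section we only need $M_\beta=I$ and unit vectors $a_v=b_v$. Section 4 uses the general case.

Fix a nondecreasing $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. With $\Gamma=1500$, set
$$\psi(t)=6\int_{-\infty}^t\chi(s-1)\chi(11-s)\,ds,\qquad \omega(\xi)=\chi\Big(2-\frac{\|\xi\|^2}{\Gamma^2}\Big),\qquad W(t)=\int_t^\infty\chi(2-s)\,ds.$$
Thus $0\le\psi\le60$, $0\le\psi'\le6$, and $\psi'=6$ on $[2,10]$. For each node, define
$$s_v=a_v^{\rm T}\xi_v,\quad t_v=b_v^{\rm T}\xi_v,\quad \omega_v=\omega(\xi_v),\quad E_v=\chi(t_v-2),\quad G_v=\omega_v\chi(t_v-4).$$

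Let $\bar Q_0=60$ and $\bar Q_j=2\bar Q_{j-1}+180R_j$. For a node $v$ of height $j$, with left and right children $l,r$ when $j\ge1$, define
$$Q_v=\begin{cases}\psi(s_v+3),&j=0,\\ N_l+G_l\big(N_r+G_rR_j\psi(s_v+3)\big),&j\ge1,\end{cases}$$
$$N_v=\omega_v\big[(1-E_v)Q_v+E_v\bar Q_j+R_j\psi(t_v)\big].\tag{3}$$
Let $x^*$ have root block $6Rb_o$ and all other blocks zero. The unscaled hard function is
$$F(x)=\sum_\beta\frac{x_\beta^{\rm T}M_\beta x_\beta}{2R_\beta}-\omega\Big(\frac{x}{3R}\Big)N_o(x)-2^JW\Big(\frac{\|x-x^*\|^2}{R^2}\Big).\tag{4}$$

One can read $N_v$ as the decrease earned in the subtree of $v$. When both children are finished, the term $\psi(s_v+3)$ pushes $v$ forward. The gate $E_v$ then replaces the earnings of the subtree by the constant $\bar Q_j$, so the lower blocks can return to zero and be reused. Finally, the gate $G_v$ starts the next node. A checkpoint worth about $2^j$ needs a displacement of only about $R_j$.

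### 3.2 Global complexity bound

The first two lemmas describe the size and the stationary points of $F$.

**Lemma 1.** *There is an absolute constant $C_0\ge1$ such that, for admissible data:*

(i) *$F(0)-\inf F\le C_02^J$ and $\{F\le F(0)\}\subseteq\mathbb B(0,C_0R)$;*

(ii) *$\|\nabla^2F\|\le C_0\kappa$, and $\nabla^2F$ is $(C_0,\nu)$-Hölder continuous.*

**Lemma 2.** *For admissible data, $x^*$ is the only stationary point of $F$. The ball $\mathbb B(x^*,R)$ contains every point with $\|\nabla F\|\le1/12$. On this ball, $F$ is a quadratic with $\nabla^2F\succeq2^{J+1}R^{-2}I$.*

Call $v$ *quiet* at $x$ if $t_v<1$ or $\|\xi_v\|>2\Gamma$. The root is not quiet at any point of $\mathbb B(x^*,\sqrt2R)$. Let $F^{(i)}$ be obtained from (4) by deleting its last term and replacing $E_v$, $G_v$ and $\psi(t_v)$ by zero for all $v\ge i$.

**Lemma 3.** *Among the node vectors, $F^{(i)}$ involves only $a_1,\dots,a_i$ and $b_1,\dots,b_{i-1}$. If the nodes $i,\dots,K$ are quiet at $x$, then $F=F^{(i)}$ near $x$.*

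It remains to choose the scale.

**Lemma 4.** *If $\kappa\ge1$ and $T\ge C$, there are $J\ge1$ with $cT\le2^J\le T$ and $\ell>0$ such that, for all admissible data, $f(x)=12\epsilon\ell F(x/\ell)$ is a regular member of $\mathcal F_n$ with core $\mathbb B(\ell x^*,\ell R)$.*

**Theorem 1.** *Suppose that $\kappa\ge1$ and $T\ge C$. There is a dimension $n\le C\ln^2T$ with the following property. For every randomized algorithm using full queries, there is a regular $f\in\mathcal F_n$ such that, with probability at least $3/4$, none of the first*
$$c\,\bar\Delta H^{\frac1{1+\nu}}\epsilon^{-\frac{2+\nu}{1+\nu}}$$
*query points lies in the core. In particular, none is $\epsilon$-stationary.*

### 3.3 Time to reach the superlinear region

Theorem 1 charges for every trial point of a line search. For Newton-CG, the same bound holds when line searches are free.

**Corollary 1.** *Suppose that $\kappa\ge1$ and $T\ge C$. There are $n$ and a regular $f\in\mathcal F_n$ on which every sequence with $x^0=0$ and*
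$$x^{k+1}-x^k\in\operatorname{span}\{\nabla^2f(x^k)^i\nabla f(x^k):i\ge0\}$$
*needs at least $cT$ iterations to enter the core. This includes both algorithms of [1], with any parameters.*

For example, take $\Delta=D=L=H=1$. The gap, the level set and the derivative bounds are then controlled by absolute constants, and so are the radius and the convexity modulus of the core. Reaching the core still takes $\Omega(\epsilon^{-(2+\nu)/(1+\nu)})$ iterations.

## 4 A hard instance for Hessian-vector products

We keep (4) and choose its data so that passing from $a_v$ to $b_v$ takes about $\sqrt\kappa$ matrix-free queries.

### 4.1 Construction framework

Let $m=\lfloor\sqrt\kappa\rfloor$ and $\rho=1-1/(9m)$. Draw a Haar orthogonal matrix $U$ and uniform unit vectors $u_1,\dots,u_K$ in $\mathbb R^{n_0}$, all independently. The root has matrix $I$ and $a_o=b_o=u_K$. For the other blocks and nodes, set
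$$M_\beta=\frac{(I-\rho U)^{\rm T}(I-\rho U)}{(1-\rho)^2},\qquad a_v=\sqrt{\frac{30}m}\sum_{i=0}^{m-1}U^{-i}u_v,\qquad b_v=\sqrt{\frac{30}m}\sum_{i=m}^{2m-1}U^iu_v.\tag{5}$$

A *forward probe* of a subspace reveals $U$ on that subspace, and a *backward probe* reveals $U^{\rm T}$ on it. The next lemma shows that neither preprocessing nor backward probes help to predict $U^iu$. Its proof uses conditional rotational invariance, a standard tool in matrix-vector lower bounds [15].

**Lemma 5.** *Let $u$ be a uniform unit vector independent of $U$, and let $i\ge1$. A randomized observer adaptively probes subspaces of total dimension at most $k$. At a prescribed time it receives $u$, and afterwards it makes at most $i-1$ forward probes. If it outputs $w$ with $\|w\|\le1$, then*
$$\mathbb E|w^{\rm T}U^iu|\le3(k+i)^3/\sqrt{n_0}.$$

**Lemma 6.** *The data (5) are admissible with probability at least $1-CKm^4/\sqrt{n_0}$.*

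### 4.2 Global complexity bound

Each of the $K-1$ nodes below the root now costs $m$ queries.

**Theorem 2.** *Suppose that $\kappa\ge1$ and $T\ge C$. There is a dimension $n\le(T\kappa)^C$ with the following property. For every randomized algorithm using matrix-free queries, there is a regular $f\in\mathcal F_n$ such that, with probability at least $3/4$, none of the first*
$$c\,\bar\Delta L^{\frac12}H^{\frac1{2+2\nu}}\epsilon^{-\frac{4+3\nu}{2+2\nu}}$$
*query points lies in the core. In particular, none is $\epsilon$-stationary.*

For $\nu=1$ and large $D$, this gives the rate of [5, 6]. Theorem 2 shows that the same rate holds as soon as $D\ge\max\{(\Delta/H)^{1/3},(\Delta/L)^{1/2}\}$, a radius that does not depend on $\epsilon$.

## 5 Matching upper bounds

The exponents below are known [7, 8]. The additional point is that one preliminary step reduces the gap to $\mathcal O(\bar\Delta)$. We give a direct proof of the whole statement.

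**Theorem 3.** *Suppose that $\kappa\ge1$ and $T\ge1$. In every dimension, a deterministic algorithm that knows the parameters finds an $\epsilon$-stationary point of each $f\in\mathcal F_n$. It can be implemented with $CT$ full queries or with $CT\sqrt\kappa$ matrix-free queries.*

The warm start of Vavasis [9] shows that the dimension in Theorem 1 has to grow.

**Proposition 1.** *If $\kappa\ge1$, then for every $\theta\in(0,1)$,*
$$(3/\theta)^n+C\Big(1+\frac{H(\theta D)^{2+\nu}}{\epsilon\sigma}\Big)$$
*full queries suffice on $\mathcal F_n$. Hence, for fixed $\Delta,D,L,H,\nu$, the complexity is $o(T)$ whenever $n=o(\ln(1/\epsilon))$.*

## 6 Conclusion

For small $\epsilon$ and unrestricted dimension, the best possible form of the iteration bound in [1] replaces $\Delta$ by $\min\{\Delta,HD^{2+\nu},LD^2\}$ and keeps the exponent. The optimal number of matrix-free queries is larger by a factor of order $\sqrt\kappa$. A unique stationary point with a large strongly convex neighborhood improves neither bound. We have not determined the smallest dimension in which Theorem 1 holds: its order lies between $\ln(1/\epsilon)$ and $\ln^2(1/\epsilon)$.

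## A Appendix

### A.1 Supporting lemma

Regard $N_o$ as a function of independent variables $s_v,t_v\in\mathbb R$ and $\omega_v\in[0,1]$. The coefficient $w_v$ of $N_v$ in $N_o$ lies in $[0,1]$ and satisfies
$$w_o=1,\qquad w_l=w_v\omega_v(1-E_v),\qquad w_r=w_lG_l,\tag{6}$$
where $l,r$ are the children of $v$.

**Lemma 7.**

(i) *At height $j$, we have $0\le Q_v\le\bar Q_j\le500\cdot2^j$ and $0\le N_v\le\bar Q_j+60R_j$.*

(ii) *$N_o$ is nondecreasing in every $s_v$, $t_v$ and $\omega_v$.*

(iii) *At each point, one can select one node in each block so that, nearby, every unselected node has $w_v=0$ and $N_o$ does not depend on its variables.*

*Proof.* (i) Since $R_i\le2^{i/2}$, we have $2^{-j}\bar Q_j\le60+180\sum_{i\ge1}2^{-i/2}\le500$. The other bounds follow from (3) by induction, because $2(\bar Q_{j-1}+60R_{j-1})+60R_j\le\bar Q_j$.

(ii) $Q_v$ is nondecreasing in $N_l,N_r,G_l,G_r$ and $s_v$. The gate $G_v$ is nondecreasing in $t_v$ and $\omega_v$. Finally, $N_v$ is nondecreasing in $Q_v$ and $\omega_v$, and also in $t_v$ because $Q_v\le\bar Q_j$.

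(iii) Follow a path down from the root, moving to the right child if $t_l>3$ and to the left child otherwise. Select the root and both children of every internal node on the path. If $t_l>3$, then $E_l=1$ nearby, which removes all proper descendants of $l$ from (3). Otherwise $G_l=0$ nearby, which removes the subtree of $r$. ∎

### A.2 Proofs for Section 3

#### Proof of Lemma 1

**Statement (i).** We have $F(0)\le0$, and $F\ge-C2^J$ by Lemma 7(i). For $\|x\|\ge5\Gamma R$, the last two terms of (4) vanish, so $F(x)>0$.

**Statement (ii).** Expanding (3) gives $\omega(x/(3R))N_o=\sum_{j=0}^JZ_j$, where
$$Z_j=\omega\Big(\frac x{3R}\Big)\sum_{v\text{ of height }j}w_v\omega_v\big[(1-E_v)G_lG_rR_j\psi(s_v+3)+E_v\bar Q_j+R_j\psi(t_v)\big]$$
and $G_lG_r$ means $1$ at a leaf.

By Lemma 7(iii), at most two nodes contribute to $Z_j$ near any point. So $Z_j$ is locally a sum of at most six products, with coefficients at most $C2^j$ and factors in $[0,1]$. Apart from $\omega(x/(3R))$, each factor is a function of one scaled block $x_\beta/R_\beta$ of height at least $j-1$. Its first three derivatives in that variable are bounded by $C$. By (6), each product has at most four factors per height.

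For a vector $h$, define
$$|h|_j=\frac{R_j}{R}\|h\|+\sum_{\beta\text{ of height}\,\ge j-1}\frac{R_j}{R_\beta}\|h_\beta\|.$$
The weights decay geometrically by (1), so Young's convolution inequality gives
$$\sum_j|h|_j^2\le C\|h\|^2.\tag{7}$$
Undifferentiated factors are at most one. The product rule therefore yields, at every point,
$$|\nabla^2Z_j[h,h]|\le C2^jR_j^{-2}|h|_j^2,\qquad |\nabla^3Z_j[h,h,h']|\le C2^jR_j^{-3}|h|_j^2|h'|_j.$$
The last term of (4) obeys these bounds with $j=J$, and we include it in $Z_J$.

The first bound, together with (1), (2) and (7), gives $\|\nabla^2F\|\le C\kappa$. Using both bounds and $|h'|_j\le C\|h'\|$, we obtain
$$\begin{aligned}|h^{\rm T}(\nabla^2Z_j(x)-\nabla^2Z_j(y))h|&\le C2^jR_j^{-2}\min\{1,\|x-y\|/R_j\}\,|h|_j^2\\&\le C2^jR_j^{-2-\nu}\|x-y\|^\nu|h|_j^2\le C\|x-y\|^\nu|h|_j^2.\end{aligned}$$
Sum over $j$ and use (7). The first term of (4) has constant Hessian, so (ii) follows. ∎

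#### Proof of Lemma 2

Consider the open set
$$\Omega=\{x:t_o>3,\ \|\xi_o\|<\Gamma,\ \|x\|<3\Gamma R\}.$$
We first show that $\|\nabla F(x)\|\le1/12$ implies $x\in\Omega$. The last term of (4) is supported in $\mathbb B(x^*,\sqrt2R)\subset\Omega$, so we may assume that it vanishes near $x$.

**Part 1. The cutoffs are inactive.** Fix a block $\beta$ and its selected node $v$, and drop their subscripts. The vector $\nabla\omega(\xi)$ is a nonpositive multiple of $\xi$. Lemma 7 therefore gives
$$e:=\nabla_\beta F(x)=(M+\lambda I)\xi-pa-qb\tag{8}$$
for some $\lambda\ge0$, where
$$p=\frac{\omega(x/(3R))}{R_\beta}\frac{\partial N_o}{\partial s_v}\in[0,6],\qquad q=\frac{\omega(x/(3R))}{R_\beta}\frac{\partial N_o}{\partial t_v}\ge0.$$
Moreover, $q=0$ if $t\ge11$.

Write $\xi=\xi'+q(M+\lambda I)^{-1}b$, where $\|\xi'\|\le\|pa+e\|\le37$. Suppose $q>0$. Since $M+\lambda I\preceq(1+\lambda)M$, condition (2) gives
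$$\frac q{1+\lambda}\le q\,b^{\rm T}(M+\lambda I)^{-1}b=t-b^{\rm T}\xi'\le11+222.$$
In all cases, $\|\xi\|\le37+6\cdot233<\Gamma$. As this holds for every block,
$$\|x\|^2\le\Gamma^2R^2\Big(1+2\sum_{i\ge1}2^{-2i/3}\Big)<9\Gamma^2R^2.$$
Thus all cutoffs equal one near $x$, and $\lambda=0$ in (8). By (2) and $\|e\|\le1/12$, every selected node satisfies
$$s_v,t_v\in\big[p+q-\tfrac12,\ 2(p+q)+\tfrac12\big].\tag{9}$$

**Part 2. Every node with $w_v=1$ has $t_v>5$.** Such a node is selected. We use induction on its height and exclude two cases.

*Case 1: $2\le t_v\le5$.* All contributions to $\partial N_o/\partial t_v$ are nonnegative, so $q\ge\psi'(t_v)=6$. This contradicts (9).

*Case 2: $t_v<2$.* By (9), $p+q<5/2$ and $s_v\in[-1/2,11/2]$. Hence $\psi'(s_v+3)=6$, and also $E_v=0$. If $v$ is internal, then $w_l=1$, so $G_l=1$ by induction. Then $w_r=1$, and $G_r=1$ by induction again. Whether or not $v$ is a leaf, it follows that $p=6$, a contradiction.

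Applying this to the root gives $x\in\Omega$.

**Part 3. The function on $\Omega$.** Here $\omega(x/(3R))N_o=\bar Q_J+R\psi(t_o)$. For $t>3$ we have $(t-\psi'(t))(t-6)\ge(t-6)^2$. Since $W'\le0$,
$$\nabla F(x)^{\rm T}(x-x^*)\ge\sum_{\beta\ne o}\frac{\|x_\beta\|^2}{R_\beta}+R\|\xi_o-t_ob_o\|^2+R(t_o-6)^2\ge\frac{\|x-x^*\|^2}R.$$
Thus $\|x-x^*\|\le R\|\nabla F(x)\|$ on $\Omega$. Also $\nabla F(x^*)=0$, because $\psi'(6)=6$. Finally, on $\mathbb B(x^*,R)$ we have $\psi'(t_o)=6$ and $W'=-1$, which gives the stated quadratic. ∎

#### Proof of Lemma 3

The vector $b_v$ enters $N_o$ only through $E_v$, $G_v$ and $\psi(t_v)$. The vector $a_v$ enters only through $\psi(s_v+3)$, and for $v>1$ this term is multiplied by $G_{v-1}$. Indeed, if $v$ is internal, then $v-1$ is its right child. If $v$ is a leaf, take the lowest right child on the path from $v$ to the root, possibly $v$ itself. Its left sibling is $v-1$, so $G_{v-1}$ is a factor of $w_v$. This proves the first assertion.

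Near a point where $v$ is quiet, either $E_v=G_v=\psi(t_v)=0$ or $\omega_v=0$. In both cases the replacements change neither $N_v$ nor $G_v$. Since the root is quiet, the last term of (4) also vanishes nearby. ∎

#### Proof of Lemma 4

Put $\ell=12C_0\sigma$ and $c_1=(12C_0^2)^{-3}$. Choose $J$ with $c_1T/2<2^J\le c_1T$. By Lemma 1:

- the Hessian of $f$ is bounded by $12\epsilon C_0\kappa/\ell=L$;
- its Hölder modulus is at most $12\epsilon C_0\ell^{-1-\nu}\le H$;
- the gap is at most $144C_0^2c_1\bar\Delta\le\Delta$.

Since $\sigma\max\{T^{1/(2+\nu)},(T/\kappa)^{1/2}\}=\bar D$, we have $c\bar D\le\sigma R\le c_1^{1/3}\bar D$. The level set therefore has radius at most $C_0\ell R\le\bar D\le D$.

Regularity follows from Lemma 2. Indeed, $\nabla f(x)=12\epsilon\nabla F(x/\ell)$, and the convexity modulus on the core is at least $12\epsilon\ell\,2^{J+1}/(\ell R)^2\ge c\bar\Delta/\bar D^2$. ∎

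Queries to $f$ and to $F$ are equivalent, so we work with $F$ from now on.

#### Proof of Theorem 1

Take $M_\beta=I$ and independent uniform unit vectors $a_v=b_v=u_v$. These data are admissible. Consider a simulated run in which query $i\le K$ is answered using $F^{(i)}$. By Lemma 3, query $i$ is independent of $u_i,\dots,u_K$.

For a uniform unit vector $u$ and a fixed $\xi\neq0$, the spherical cap bound [16] states that $\mathbb P(u^{\rm T}\xi\ge1)\le\exp(-n_0/(2\|\xi\|^2))$. So a given node $v\ge i$ fails to be quiet at query $i$ with probability at most $\exp(-n_0/(8\Gamma^2))$.

Take $n_0=\lceil8\Gamma^2\ln(4K^2)\rceil$. With probability at least $3/4$, no such failure occurs. On this event, Lemma 3 and induction show that the simulated run is the true run. The root is then quiet at all $K$ queries, so none lies in the core.

Averaging over the data gives a fixed function on which the first $K\ge cT$ queries miss the core with probability at least $3/4$. The dimension is $(2J+1)n_0\le C\ln^2T$. ∎

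#### Proof of Corollary 1

Take $n_0=K$, $M_\beta=I$ and orthonormal vectors $a_v=b_v$. Let $S_i$ be the span of the first $i$ of them, each placed in its block, with $S_0=\{0\}$.

If $x\in S_{i-1}$, then $t_v=0$ for $v\ge i$, so $F=F^{(i)}$ near $x$. The function $F^{(i)}$ is invariant under the reflection that fixes $S_i$ and negates $S_i^\perp$. Hence $\nabla F(x)\in S_i$ and $\nabla^2F(x)S_i\subseteq S_i$. By induction $x^k\in S_k$, so the root is quiet for all $k<K$.

Both the solution directions and the negative curvature directions of capped CG lie in the stated Krylov space. The bound therefore covers the algorithms of [1]. ∎

### A.3 Proofs for Section 4

#### Proof of Lemma 5

We may assume $n_0\ge2(k+i)$, since otherwise the bound exceeds one. Put $\eta=(k+i)\sqrt{2/n_0}$. After $w$ is chosen, append backward probes of $w,U^{\rm T}w,\dots,(U^{\rm T})^{i-1}w$.

At each time, the observer knows $U$ on a subspace $X$ of dimension at most $k+i$. Put $Y=UX$ and $P=U\Pi_X=\Pi_YU$, so that $\|P\|\le1$. Conditionally on the history, $U$ restricted to $X^\perp$ is a uniformly distributed isometry onto $Y^\perp$. This follows by induction: each probed subspace is determined by the history, and the remaining law is invariant under rotations of the unrevealed subspace.

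From the time $u$ is received, we track $\|P^ju\|$, where $j-1$ is the number of forward probes since that time. Thus $j\le i$. Initially $\mathbb E\|Pu\|\le\eta$, by independence. If a probe changes $P$ to $P'$, then
$$P'^j-P^j=\sum_{s=0}^{j-1}P'^{\,j-1-s}(P'-P)P^s.\tag{10}$$

**Forward probe.** Suppose $X$ grows to the orthogonal sum $X'=X\oplus V$. Then $P'-P=U\Pi_V$, and $UV$ is uniformly distributed in $Y^\perp$. Conditionally on the history,
$$\mathbb E\|P'(P'-P)\|^2\le\mathbb E\|\Pi_{X'}U\Pi_V\|_F^2\le\frac{\dim X'\,\dim V}{n_0-\dim X}\le\eta^2.$$
Multiplying (10) on the left by $P'$ gives
$$\|P'^{\,j+1}u\|\le\|P^ju\|+j\|P'(P'-P)\|.$$

**Backward probe.** Suppose $Y$ grows to the orthogonal sum $Y\oplus V$. Then $P'-P=\Pi_VU$, and $U^{\rm T}V$ is uniformly distributed in $X^\perp$. Each $P^su$ is already known and has norm at most one, so $\mathbb E\|(P'-P)P^su\|\le\eta$. By (10), the conditional expectation of $\|P'^ju\|$ is at most $\|P^ju\|+j\eta$.

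In both cases the tracked quantity grows by at most $i\eta$ in expectation. There are at most $k+i$ nontrivial probes, so at the end
$$\mathbb E\|P^iu\|\le\big(1+i(k+i)\big)\eta\le3(k+i)^3/\sqrt{n_0}.$$
The appended probes ensure $(P^{\rm T})^iw=(U^{\rm T})^iw$. Hence $|w^{\rm T}U^iu|=|w^{\rm T}P^iu|\le\|P^iu\|$. ∎

#### Proof of Lemma 6

The singular values of $I-\rho U$ lie in $[1-\rho,1+\rho]$, so $I\preceq M_\beta\preceq(18m-1)^2I\preceq324\kappa I$. The Poisson kernel expansion gives
$$M_\beta^{-1}=\frac1{18m-1}\sum_{j\in\mathbb Z}\rho^{|j|}U^j.$$
Lemma 5 with $k=0$ and $w=u_v$ gives $\mathbb E|u_v^{\rm T}U^ju_v|\le3|j|^3/\sqrt{n_0}$ for $j\ne0$.

If these inner products were zero, we would have $\|a_v\|^2=\|b_v\|^2=30<36$. Each of the three products in (2) would equal $30/(m(18m-1))$ times a sum of $m^2$ numbers in $[\rho^{3m},1]\subseteq[2/3,1]$. It would therefore lie in $[10/9,30/17]\subset(1,2)$.

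The expected deviation of each of these five quantities from its ideal value is at most $Cm^4/\sqrt{n_0}$. Markov's inequality and a union bound over the nodes finish the proof. ∎

#### Proof of Theorem 2

Use the data (5). Divide the first $(K-1)m$ queries into $K-1$ phases of length $m$, and simulate the answers in phase $i$ using $F^{(i)}$.

By Lemma 3, an observer can carry out this simulation as follows. At the start of phase $i$, it computes $b_{i-1}$ by forward probes if $i>1$. It then receives $u_i$ and computes $a_i$ by backward probes. For each query $(x,h)$, it makes one forward and one backward probe of the span of the non-root blocks of $x$ and $h$. These determine the required products with $M_\beta$, which is a linear combination of $I$, $U$ and $U^{\rm T}$. The total probed dimension is at most $k=Km(8J+3)$.

Consider a query in phase $i$ and a node $v\ge i$. Put $w=\xi_v/(2\Gamma)$ if $\|\xi_v\|\le2\Gamma$, and $w=0$ otherwise. The node is quiet unless $b_v^{\rm T}w\ge1/(2\Gamma)$.

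If $v=i$, at most $m-1$ forward probes have been made since $u_i$ was received. All powers of $U$ in $b_i$ are at least $m$, so Lemma 5 gives
$$\mathbb E|b_v^{\rm T}w|\le C\sqrt m\,(k+2m)^3/\sqrt{n_0}.$$
If $v>i$, the same bound holds because $u_v$ is independent of $(U,w)$.

Apply Markov's inequality to the at most $K^2m$ pairs of a query and a node, and use Lemma 6. For some $n_0\le(Km)^C$, with probability at least $3/4$ the data are admissible and all these nodes are quiet. On this event, the simulated run is the true run and no query lies in the core.

Averaging gives admissible data on which this conclusion has probability at least $3/4$. Finally, $(K-1)m\ge cT\sqrt\kappa$. ∎

### A.4 Proofs for Section 5

At a point $x$, write $g=\nabla f(x)$, $A=\nabla^2f(x)$ and $\varphi(z)=g^{\rm T}z+\frac12z^{\rm T}Az$. Assumption 2 gives
$$|f(x+z)-f(x)-\varphi(z)|\le\tfrac12H\|z\|^{2+\nu},\qquad\|\nabla f(x+z)-g-Az\|\le H\|z\|^{1+\nu}.\tag{11}$$

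#### Proof of Theorem 3

Set $r=(\epsilon/(14H))^{1/(1+\nu)}$, $\lambda=Hr^\nu$ and $t=\lceil\sqrt{L/\lambda}\rceil$. Then $\lambda\le L$, $t\le C\sqrt\kappa$ and $\lambda r^2\ge c\epsilon\sigma$. We use the classical Chebyshev-type polynomial of degree $t$ defined by
$$\pi(5L\sin^2\vartheta)=\frac{\sin((2t+1)\vartheta)}{(2t+1)\sin\vartheta}.$$
It satisfies
$$\pi(0)=1,\qquad|\pi(s)|\le1,\qquad s\pi(s)^2\le\tfrac54\lambda\qquad(0\le s\le5L).\tag{12}$$

**Part 1. Reducing the gap to $C\bar\Delta$.** Let $z^*$ be a global minimizer. Since $\|z^*\|\le D$, the initial gap is at most $\min\{\Delta,LD^2/2\}$. So we need only treat the case $\bar\Delta=HD^{2+\nu}$. Put $\Lambda=HD^\nu$. Then $\Lambda\le L$, and $T\ge1$ gives $D\ge\sigma$, so $\Lambda\ge\lambda$.

Work at $x=0$. For every unit vector $h$, Assumption 1 and continuity give $f(\pm Dh)\ge f(0)$. Adding the two inequalities and using (11) yields $A\succeq-\Lambda I$. Thus $B=A+2\Lambda I$ has spectrum in $[\Lambda,3L]$.

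Let $\bar z=-B^{-1}g$. By (11), $\|g+Bz^*\|\le3\Lambda D$, so $\|\bar z\|\le4D$. The point $z=(I-\pi(B))\bar z$ can be computed from $g$ with at most $t$ products, and $\|z\|\le8D$.

The point $\bar z$ minimizes $\varphi(\cdot)+\Lambda\|\cdot\|^2$, and by (12) the value of this function at $z$ exceeds its minimum by at most $10\lambda D^2$. Hence $\varphi(z)\le\varphi(z^*)+11\Lambda D^2$. Now (11) gives $f(z)-\inf f\le CHD^{2+\nu}$.

**Part 2. Descent or termination.** At the current point, $t+1$ products determine the compression $\hat A$ of $A$ to $\mathcal K=\operatorname{span}\{g,\dots,A^tg\}$. Minimize $\varphi$ over $\mathcal K\cap\mathbb B(0,r)$.

*Case 1: the minimum is at most $-\lambda r^2$.* Take the minimizing step and repeat. By (11), $f$ decreases by at least $\lambda r^2/2$. After Part 1, this can happen at most $CT$ times.

*Case 2: the minimum exceeds $-\lambda r^2$.* Then $\hat A\succeq-2\lambda I$, so $B=\hat A+4\lambda I$ has spectrum in $[2\lambda,5L]$. On $\mathcal K$, the convex function $\varphi(\cdot)+2\lambda\|\cdot\|^2$ vanishes at zero and is positive on the sphere of radius $r$. Its minimizer $\bar z=-B^{-1}g$ therefore satisfies $\|\bar z\|<r$ and $\bar z^{\rm T}B\bar z\le2\lambda r^2$.

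Put $z=(I-\pi(B))\bar z$. This vector lies in $\operatorname{span}\{g,\dots,A^{t-1}g\}$, so $Az=\hat Az$. By (12), $\|z\|\le2r$ and
$$\|g+Bz\|^2=\|B\pi(B)\bar z\|^2\le\tfrac52\lambda^2r^2.$$
Then (11) gives
$$\|\nabla f(x+z)\|\le2\lambda r+8\lambda r+4\lambda r=\epsilon,$$
and the algorithm outputs $x+z$.

Each round uses one full query or at most $C\sqrt\kappa$ matrix-free queries. ∎

#### Proof of Proposition 1

Cover $\mathbb B(0,D)$ by at most $(3/\theta)^n$ balls of radius $\theta D$, and query their centers. Minimize the second-order Taylor polynomial on each ball, and keep the point with the smallest predicted value. By (11), its gap is at most $H(\theta D)^{2+\nu}$. Running Part 2 above from this point gives the stated bound.

If $n=o(\ln(1/\epsilon))$, then $(3/\theta)^n=o(T)$ for each fixed $\theta$. Divide the bound by $T$, let $\epsilon\to0$, and then let $\theta\to0$. ∎
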